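# Deterring Coalitions of Contributors in a Data Marketplace for Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data marketplace of Chen, Clinton and Kandasamy, a broker pays contributors, with per-sample costs $c_1\le c_2\le\cdots$, to sample a normal distribution of unknown mean. Two contributors who check each other are enough to make honesty a Nash equilibrium, at a welfare loss of $c_2-c_1$. Those two, however, can agree to fabricate everything. We determine the cost of deterring every coalition of up to $k$ contributors who share data and money. With translation-invariant payments, this is possible if and only if at least $2k$ contributors collect data. In markets that demand at least $2k$ points, the optimal welfare loss is exactly $\sum_{i=2}^{2k}(c_i-c_1)$. Our payments are polynomials obtained from the Nullstellensatz. We complement this with two results: *(i)* an invariant mechanism that deters even pairs must make each contributor's payment exponentially volatile in her sample size, and *(ii)* without invariance, the threshold falls to exactly $k+1$.

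## 1 INTRODUCTION

A broker who buys data usually cannot tell real samples from invented ones, except by comparing one seller with another. Chen, Clinton and Kandasamy [1] show that, for normal mean estimation, very little comparison is needed. The cheapest contributor collects all but one of the points, and the second cheapest collects the last. Both are fined for the squared difference between their means.

This guards against one cheater at a time. If both contributors submit zeros, they avoid all sampling costs and all fines. Hiring a third contributor does not obviously help. Two partners can still average their data and report the average twice, which looks more accurate than honest reporting. We therefore ask: *how many contributors must collect data if any $k$ of them may collude, and how much welfare does this cost?*

### 1.1 Summary of Contributions

**Problem Formalism.** In §2, we add coalitions to the model of [1]. A coalition pools its samples and payments, and may submit anything. We pay particular attention to *invariant* mechanisms, whose payments do not depend on where the origin of the measurement scale is placed. The mechanism of [1] is invariant.

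**Impossibility Results.** One might expect $k+1$ collectors to suffice, since one of them is then always honest. In §3, we show that an invariant mechanism needs $2k$, however the work is divided. We also show that, to deter pairs, it must give a contributor who collects $n$ points a payment with standard deviation $e^{\Omega(n)}$. This holds for any number of contributors.

**Mechanism Design.** In §4, we show that $2k$ collectors suffice, for every division of work whose value covers its cost. The mechanism meets all the market constraints of [1] and attains the optimal welfare. Buyers can be charged fixed prices if and only if the market has at least $2k+1$ contributors. In §5, we show that $k+1$ collectors suffice if we either drop invariance or allow coalitions an arbitrarily small gain. For $k=1$, both thresholds equal two and we recover the welfare of [1].

*Key insights.* Every coalition must be indifferent among all reports that have the same pooled mean. For both the lower bound and the construction, this turns the design problem into a question about polynomials on a union of linear subspaces.

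### 1.2 Related Work

**Incentivizing Data Collection.** Comparing contributors' submissions is a standard way to induce effort and honesty [1–4]. The guarantees in these works concern unilateral deviations. We know of no earlier guarantee for this marketplace with $k\ge2$.

**Collusion in Peer Prediction.** Our solution concept is a version of $k$-resilient equilibrium [5] with side payments. Jurca and Faltings [6] design collusion-resistant rewards by linear programming, for binary signals and a known prior. Han et al. [7] find the coalition sizes tolerated by a given peer prediction mechanism when colluders cannot share their signals. Song et al. [8] show that a peer score penalizes partial coalitions that add a common bias. Our coalitions share their data, choose how much to collect, and may misreport arbitrarily.

*Arbitrage in scoring rules.* Chun and Shachter [9] show that forecasters paid by proper scoring rules profit from pooling their reports. Neyman and Roughgarden [10] remove this arbitrage by making a coalition's reward depend only on its average report. We use the same principle. Their rewards depend on an observed outcome, whereas our broker sees only the reports. This difference is what produces the threshold $2k$.

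**Moral Hazard.** Placing large fines on rare outcomes is Mirrlees's device [11]. Eswaran and Kotwal [12] observed that whoever receives a team's fines may bribe one of its members. The construction in §5 exploits worst-case preferences, in the spirit of ambiguous contracts [13].

## 2 PROBLEM SET UP

### 2.1 Description of the Marketplace

**Contributors and Buyers.** We follow [1] and rescale the variance to one. Contributor $i\in\mathcal C$ can draw points from $\mathcal N(\mu,1)$ at a known cost $c_i$ each, where $0<c_1\le c_2\le\dots\le c_{\max}$. Nobody knows $\mu$. Throughout, $Z$ is a standard normal variable.

Buyer $j\in\mathcal B$ has a non-increasing value $v_j^{\rm e}(\cdot)\in[0,1]$ for her estimation error, and value zero if she gets no data. She evaluates a mechanism by her worst-case expected value over $\mu$. Thus $n$ clean points are worth $v_j(n)=\mathbb E\,v^{\rm e}_j(|Z|/\sqrt n)$ to her. Let $V(n)=\sum_jv_j(n)$.

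**Mechanism.** The broker requests a fixed number $N_i\ge0$ of points from each contributor. From the submitted datasets, he determines the data sold to each buyer, the prices, and the payments $\pi_i$. As in [1], payments may be negative. A *well-behaved* contributor collects what was requested and submits it unchanged.

Contributors with $N_i\ge1$ are *collectors*, and the rest are *idle*. Let $A$ be the set of collectors, $m=|A|$ and $N=\sum_iN_i$. We consider only mechanisms with $m\ge1$.

We assume that each $\pi_i$ is integrable whenever each collector $j$ submits $N_j$ independent points from $\mathcal N(t_j,1)$, for any $t\in\mathbb R^A$. This holds in [1] and for all our constructions. A mechanism is **invariant** if adding a common constant to all submitted points leaves every payment unchanged.

*Notation.* A set subscript denotes a sum, as in $N_S=\sum_{i\in S}N_i$ and $\pi_S=\sum_{i\in S}\pi_i$. The exceptions are the cost $c_S=\min_{i\in S}c_i$ and symbols defined for sets directly. We write $\mathbb R^S$ for the vectors in $\mathbb R^A$ supported on $S$, and $\mathbf 1_S$ for the indicator of $S$. Let $\langle t\rangle=\sum_iN_it_i$ and $\bar t=\langle t\rangle/N$. A function on $\mathbb R^A$ is invariant if it is unchanged by adding multiples of $\mathbf 1_A$.

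**Coalitions.** A coalition $S\subseteq\mathcal C$ acts as one agent. It chooses a sample size $n$, draws $n$ points, and submits one dataset for each member. Both choices may be randomized. With all outsiders well-behaved, its utility is
$$u_S=\inf_{\mu\in\mathbb R}\mathbb E_\mu[\pi_S-c_Sn].$$
Strategies for which this expectation is undefined are excluded. The coalition is well-behaved if it draws $N_S$ points and deals them out as requested.

The cost $c_S$ reflects that the cheapest member can do all the sampling. No broker can detect this, and it harms nobody, so we do not count it as cheating.

### 2.2 The Mechanism Design Problem

**Market Constraints.** We keep three requirements of [1] and strengthen the fourth.

1. *Budget balance (BB):* total payments always equal total revenue.
2. *Individual rationality for contributors (IRC):* when all behave well, each contributor's worst-case expected payment covers her cost.
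3. *Individual rationality for buyers (IRB):* when all behave well, each buyer's worst-case expected value covers her worst-case expected price.
4. *$k$-collusion-proofness ($k$-CP):* behaving well maximizes $u_S$ for every $S$ with $1\le|S|\le k$.

The incentive constraint of [1] is 1-CP.

**Efficiency.** Welfare is the buyers' total value minus $\sum_ic_iN_i$, when all behave well. Without incentive constraints, the optimum is $\mathrm{OPT}=\max_n(V(n)-c_1n)$, attained at some $N^{\rm OPT}$. For $p\le|\mathcal C|$, define
$$\mathrm{OPT}_p=\max_{n\ge p}\big(V(n)-c_1n\big)-\sum_{i=2}^p(c_i-c_1).$$
If $N^{\rm OPT}\ge p$, this equals $\mathrm{OPT}-\sum_{i=2}^p(c_i-c_1)$.

## 3 IMPOSSIBILITY RESULTS

We give three impossibility results, proved in Appendix C. The first is a direct extension of the fabrication argument in [1].

**Theorem 1.** *Every $k$-CP mechanism has at least $k+1$ collectors and welfare at most $\mathrm{OPT}_{k+1}$.*

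**Theorem 2.** *Every invariant $k$-CP mechanism has at least $2k$ collectors and welfare at most $\mathrm{OPT}_{2k}$. If it also satisfies BB, and its revenue is the same for all submissions of the requested sizes, then $|\mathcal C|\ge2k+1$.*

The obstruction is as follows. Suppose a majority of the collectors can collude. A downward shift of their reports looks the same as an upward shift by the minority. The minority can also collude with any one member of the majority, and this fixes what that member pays when the minority shifts. The resulting payments are incompatible with punishing the majority.

**Theorem 3.** *In every invariant 2-CP mechanism, when all behave well, the payment to each collector $i$ has standard deviation at least*
$$c_i\left(\tfrac13e^{N_i/16}-N_i\right).$$
*Moreover, no invariant mechanism whose payments are quadratic in the submitted means is 2-CP.*

## 4 METHODS AND ANALYSIS

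Algorithm 1 takes the requests and a fine $L_i:\mathbb R^A\to\mathbb R$ for each collector. We assume $V(N)\ge\sum_ic_iN_i$. The base payment of collector $i$ is
$$b_i=c_iN_i+\frac1m\Big(V(N)-\sum_lc_lN_l\Big).$$

> **Algorithm 1: Mechanism**
> 1. Request $N_i$ points from each contributor. Ignore submissions from idle contributors.
> 2. If any collector submits a dataset of the wrong size, cancel the trade. No data or money changes hands.
> 3. Otherwise, give all $N$ points to every buyer and charge buyer $j$ the price $v_j(N)$.
> 4. Let $y\in\mathbb R^A$ be the submitted means. Pay $b_i-L_i(y)$ to each collector $i$.
> 5. Give the total fine $L_A(y)$ to one fixed idle contributor. If there is none, divide it equally among the buyers.

The fines use two lemmas, proved in Appendix A. The first splits a penalty among the collectors so that any small deviating group pays exactly the whole of it.

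**Lemma 1.** *Let $m\ge2k$. There is an even integer $r\ge2$ with the following property. For every invariant polynomial $H$ on $\mathbb R^A$ with no terms of degree below $r$, there are invariant polynomials $(H_i)_{i\in A}$ such that:*

1. *$H_T=H$ on $\mathbb R^T$ whenever $1\le|T|\le k$;*
2. *$H_A=H$ on $\mathbb R^T$ whenever $|T|\le k-1$, and $H_A=H$ everywhere if $m\ge2k+1$.*

For a polynomial $f$ on $\mathbb R$ and $w\in\mathbb R$, let $G_wf=\sum_j(w/2)^jf^{(2j)}/j!$. Then $G_wG_{w'}=G_{w+w'}$, and $G_wf(x)=\mathbb Ef(x+\sqrt wZ)$ for $w\ge0$. The second lemma gives a penalty that rises sharply when noise is added and barely falls when noise is removed.

**Lemma 2.** *For every even $r\ge2$, there is an even polynomial $h$, with nonnegative coefficients and no terms of degree below $r$, such that*
$$G_{-1/N}h\ge-\frac{c_1}{m}\ \text{ on }\mathbb R,\qquad G_{1/(2N^2)}h(0)\ge c_{\max}N.$$

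Take $r$ from Lemma 1 and $h$ from Lemma 2. Apply Lemma 1 to $H(t)=\sum_{j\in A}h(\bar t-t_j)$. With $\Delta_T=\sum_{i\in T}N_i^{-1}\partial_i^2$, define
$$\ell_i(t)=H_i(t)-h(\bar t-t_i),\qquad L_i=e^{-\Delta_A/2}\ell_i. \tag{1}$$
The exponential is a finite sum on polynomials, so each $L_i$ is an invariant polynomial.

**Design Choices.** The operator $e^{-\Delta_A/2}$ undoes the sampling noise. Hence $\ell_i(t)$ is the expected fine of $i$ when each collector $j$ adds $t_j$ to her honest data. For $1\le|T|\le k$ and $t\in\mathbb R^T$, Lemma 1 gives
$$\ell_T(t)=H(t)-\sum_{i\in T}h(\bar t-t_i)=\sum_{j\in A\setminus T}h(\bar t-t_j)=(m-|T|)\,h(\bar t). \tag{2}$$
So a coalition's expected fine depends only on its pooled mean, and making its members agree gains it nothing.

**Theorem 4.** *Let $m\ge2k$ and $V(N)\ge\sum_ic_iN_i$. Algorithm 1 with the fines (1) is invariant and satisfies BB, IRC, IRB and $k$-CP. If $|\mathcal C|\ge2k+1$, buyer $j$ pays exactly $v_j(N)$ whenever trade occurs. If $|\mathcal C|\ge2k$ and $\mathrm{OPT}_{2k}\ge0$, a suitable choice of requests gives welfare $\mathrm{OPT}_{2k}$.*

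Together with Theorem 2, this determines the threshold, the optimal welfare, and when fixed prices are possible.

**Discussion.** *1) Relation to [1].* For $m=2$ and $k=1$, equation (2) reads $\ell_1(t)=h(N_1(t_1-t_2)/N)$. A quadratic $h$ gives a fine of the form used in [1].

*2) Bribes from buyers.* In [1], buyers receive the fines, so a buyer may profit from paying contributor 2 to submit wild data. Here, no group of $k-1$ contributors can change a buyer's expected price without cancelling the trade, by Lemma 3 below.

### 4.1 Proof Sketch of Collusion-Proofness

**Step 1.** By (2), a coalition faces a one-dimensional estimation problem. It reports a pooled mean and pays a polynomial function of its error.

**Step 2.** We bound its worst-case utility by its average utility under a wide normal prior. Its posterior expected fine is then a multiple of $G_wh(x)$. Its report determines $x$, and its sample size determines $w$.

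**Step 3.** Dropping even one point makes $w\ge1/(2N^2)$, and the fine then exceeds all possible savings. Extra points can reduce the fine by at most the cost of one point. With the requested sample size, the honest pooled mean is optimal as the prior widens. Appendix B gives the full proof.

## 5 MECHANISMS WITH $k+1$ COLLECTORS

Theorem 2 needs both invariance and exact incentives. To show this, fix $\lambda<1/2$ with $2\lambda\big(1+\frac1{4N^2}\big)>1$, and define
$$\Gamma(y)=\sum_iN_i(y_i-\bar y)^2,\qquad L_i(y)=\omega(\bar y)\Big((1-2\lambda)^{(m-1)/2}e^{\lambda\Gamma(y)}-1\Big). \tag{3}$$

**Theorem 5.** *Let $m\ge k+1$ and $V(N)\ge\sum_ic_iN_i$. Run Algorithm 1 with the fines (3), always dividing the total fine among the buyers. With either choice of $\omega$ below, it satisfies BB, IRC and IRB.*

1. *If $\omega\equiv\varepsilon/k$ with $\varepsilon>0$, it is invariant, and no coalition of size at most $k$ gains more than $\varepsilon$.*
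2. *If $\omega(x)=1/(1+x^2)$, it is $k$-CP.*

*If $|\mathcal C|\ge k+1$ and $\mathrm{OPT}_{k+1}\ge0$, a suitable choice of requests gives welfare $\mathrm{OPT}_{k+1}$.*

The proof is in Appendix D. Part 2 shows that Theorem 1 is tight. It relies on worst-case preferences: a coalition may gain at a given $\mu$, but its gain vanishes as $|\mu|\to\infty$. Under Theorem 4, the well-behaved strategy is also optimal in the limit of wide normal priors, and the payments do not refer to any origin.

## 6 CONCLUSION AND DISCUSSION

The two contributors of [1] are the first case of two different thresholds. Deterring coalitions of size $k$ takes $2k$ collectors with invariant payments, and $k+1$ in general. In each case we determined the optimal welfare.

Our results assume deterministic requests and known costs, and our mechanisms use very large fines. Theorem 3 shows that exact invariant mechanisms cannot avoid such fines. It remains open how small a coalition's gain can be made when fines are capped, and what the threshold is under a fixed proper prior on $\mu$.

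## A PROOF OF THEOREM 4

### A.1 Proof of Lemma 1

For each cut $\{B,A\setminus B\}$ with both sides nonempty, fix one side $B$ and let
$$\Pi_B(t)=\prod_{i\in B,\ j\notin B}(t_i-t_j).$$
These products generate the cocircuit ideal of the complete graph, familiar from zonotopal algebra [14]. We need only its zero set.

Fix $o\in A$. Invariant polynomials are the polynomials in the $m-1$ differences $t_i-t_o$. If $t\in\mathbb C^A$ is not constant, then $\Pi_B(t)\ne0$ for the cut given by any level set of $t$. So the $\Pi_B$ vanish simultaneously only when all differences are zero.

By the Nullstellensatz, there is $e\ge1$ such that every $(t_i-t_o)^e$ lies in the ideal they generate. Hence so does every monomial in the differences of degree at least $r=2me$. Taking real parts, we can write
$$H=\sum_B\Pi_BF_B$$
with real invariant polynomials $F_B$.

Charge each term $\Pi_BF_B$ to one fixed member of the smaller side of its cut. If the sides have equal size greater than $k$, use either side. If both have size exactly $k$, charge the full term to one member of *each* side. Let $H_i$ be the total charged to $i$.

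Let $t\in\mathbb R^T$ with $|T|\le k$, and suppose $\Pi_B(t)\ne0$. Then $T$ contains a whole side of the cut, since otherwise some factor $t_i-t_j$ is $0-0$. That side has size at most $k\le m/2$, so one of its members is charged. The other side is charged too only if both sides have size $k$, and then it is disjoint from $T$. Thus every nonzero term is charged to $T$ exactly once, proving part 1.

The difference $H_A-H$ is the sum of the doubly charged terms. These exist only if $m=2k$. They vanish on $\mathbb R^T$ for $|T|\le k-1$, since $T$ then contains neither side. This proves part 2. ∎

For example, with four equal requests and $z_i=t_i-\bar t$, one such expansion is
$$\sum_iz_i^4=\frac7{16}\sum_iz_i\,\Pi_{\{i\}}+\frac14\big(\Pi_{\{1,2\}}+\Pi_{\{1,3\}}+\Pi_{\{1,4\}}\big).$$

### A.2 Proof of Lemma 2

Let $v=1/N$ and $\delta=1/(2N^2)$. For an integer $R\ge r$, put $f_R(x)=x^{2R}/\mathbb E(\sqrt vZ)^{2R}$. The polynomial $G_vf_R$ is even, and its coefficient of $x^{2j}$ is
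$$\binom{2R}{2j}N^j\,\frac{(2R-2j-1)!!}{(2R-1)!!}\in\big[0,(4R^2N)^j\big].$$
Let $\tau_R$ be its part of degree below $r$, and let $K_R=(4R^2N)^{r/2}$. Define
$$h_R=x^r+\frac{G_vf_R-\tau_R}{K_R}.$$
This is even, has nonnegative coefficients, and has no terms of degree below $r$.

The polynomials $\rho_R=x^r-\tau_R/K_R$ are monic of even degree $r$, with coefficients in $[-1,1]$. Each $G_w$ is linear and preserves the leading term. So there is $C>0$, independent of $R$, with $G_{-v}\rho_R\ge-C$ on $\mathbb R$ and $G_\delta\rho_R(0)\ge-C$. Since $h_R=G_vf_R/K_R+\rho_R$ and $f_R\ge0$,
$$G_{-v}h_R\ge-C,\qquad G_\delta h_R(0)\ge\frac{(1+\delta/v)^R}{K_R}-C.$$
The last expression tends to infinity, because $K_R$ is polynomial in $R$. Take $h=\frac{c_1}{mC}h_R$ with $R$ large. ∎

### A.3 Market Constraints and Welfare

Let $\xi_i\sim\mathcal N(0,1/N_i)$ be independent. Adding $\xi_i$ to the coordinates in a set $T$ and taking expectations acts on polynomials as $e^{\Delta_T/2}$.

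**(BB):** We have $b_A=V(N)$, and step 5 redistributes all fines.

**(IRC, IRB):** When all behave well, $\mathbb EL_i(\mu\mathbf 1_A+\xi)=\ell_i(0)$, which is zero by (2). So each collector receives $b_i\ge c_iN_i$ in expectation, and each idle contributor receives zero. Each buyer's expected price equals her value $v_j(N)$.

**Fixed prices:** Suppose $|\mathcal C|\ge2k+1$. Either an idle contributor receives the fines, or $m\ge2k+1$. In the second case $\ell_A=H_A-H=0$, so $L_A=0$.

**Welfare:** Let $n$ attain the maximum in $\mathrm{OPT}_{2k}$. Request $n-2k+1$ points from contributor 1, and one point from each of $2,\dots,2k$. Then $V(N)-\sum_ic_iN_i=\mathrm{OPT}_{2k}\ge0$.

**($k$-CP):** See Appendix B.

## B PROOF OF COLLUSION-PROOFNESS

Fix $S$ with $|S|\le k$, and let $T=S\cap A$. Behaving well gives utility $u^*=b_T-c_SN_T\ge0$.

**Lemma 3.** *Fix $\mu$. Suppose that $T$ submits datasets of the right sizes with means $(y_i)_{i\in T}$, and that the other collectors behave well. If $T\ne\emptyset$, its expected total fine is*
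$$(m-|T|)\,\big(G_{-N_T/N^2}h\big)\Big(\frac{N_T}{N}(\hat y-\mu)\Big),\qquad \hat y=\frac1{N_T}\sum_{i\in T}N_iy_i.$$
*If $|T|\le k-1$, the expectation of $L_A$ is zero.*

*Proof.* Let $t\in\mathbb R^T$ have entries $y_i-\mu$. By invariance, the expectation of $L_i$ is
$$(e^{\Delta_{A\setminus T}/2}L_i)(t)=(e^{-\Delta_T/2}\ell_i)(t).$$
The operator $\Delta_T$ differentiates only along $\mathbb R^T$, so only the restriction of $\ell_i$ to $\mathbb R^T$ matters. On functions of $\bar t$, it acts as $N_T/N^2$ times the second derivative. The first claim now follows from (2). The second holds because $\ell_A=H_A-H$ vanishes on $\mathbb R^T$. ∎

If $S$ contains the idle contributor who receives the fines, then $|T|\le k-1$. Her receipts then have mean zero whatever $S$ submits, so we may ignore them. If $T=\emptyset$, there is nothing more to prove.

Otherwise, fix any strategy. By Lemma 3, the coalition's payoff, averaged over the outsiders' data, is bounded above. This justifies the changes in the order of integration below.

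Draw $\mu$ from the prior $\mathcal N(0,1/s)$, where $0<s\le1/2$. The utility $u_S$ is at most the average payoff under this prior. Condition on the coalition's sample size $n$, its data and its submissions. If the trade is cancelled, its payoff is at most $0\le u^*$.

If not, $\mu$ is conditionally normal with variance $1/(n+s)$. The conditional expected payoff is therefore
$$b_T-c_Sn-(m-|T|)\,G_wh(x),\qquad w=\frac{N_T^2}{N^2}\Big(\frac1{n+s}-\frac1{N_T}\Big),$$
for some $x\in\mathbb R$. There are three cases.

*Case $n\le N_T-1$.* Here $w\ge1/(2N^2)$. The polynomial $G_wh$ is even, and for $w\ge0$ its coefficients are nonnegative and nondecreasing in $w$. So $G_wh(x)\ge G_{1/(2N^2)}h(0)\ge c_{\max}N$. Since $m>|T|$, the payoff is at most $b_T-c_{\max}N\le u^*$.

*Case $n\ge N_T+1$.* Here $w>-1/N$, so $G_wh=G_{w+1/N}(G_{-1/N}h)\ge-c_1/m$. The payoff is at most $u^*-c_S+c_1\le u^*$.

*Case $n=N_T$.* Here $w\to0$ as $s\to0$. The polynomials $G_wh$ converge coefficientwise to $h$, and they share its even degree and positive leading coefficient. Hence $\min_xG_wh(x)\to\min_xh(x)=0$. The payoff is at most $u^*+o(1)$, uniformly over the data and submissions.

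Letting $s\to0$ gives $u_S\le u^*$. ∎

## C PROOFS OF THE IMPOSSIBILITY RESULTS

### C.1 Proof of Theorem 1

Suppose $m\le k$. The coalition $A$ can collect nothing and simulate well-behaved submissions for $\mu=0$. This gives utility $\mathbb E_0\pi_A$. Behaving well gives at most $\mathbb E_0\pi_A-c_AN$, a contradiction.

Next, we show that any mechanism with at least $p$ collectors has welfare at most $\mathrm{OPT}_p$. It has $N\ge p$, and its cost is at least $c_1N+\sum_{i=2}^p(c_i-c_1)$. For a loss that is nondecreasing in absolute error, the sample mean is minimax among randomized estimators of a normal mean [15, Proposition 8.6]. So the buyers' total value is at most $V(N)$. ∎

### C.2 The Local Form of a Coalition's Loss

Fix an invariant $k$-CP mechanism. Let $X$ be the well-behaved submissions when $\mu=0$, and let $\xi$ be their vector of means. Write $X+t$ for the result of adding $t_i$ to each point of collector $i$. Define
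$$g_i(t)=\mathbb E\,\pi_i(X+t)=\mathbb E\Big[\pi_i(X)\,e^{\sum_jN_j(t_j\xi_j-t_j^2/2)}\Big].$$
Our integrability assumption gives $\mathbb E\big[|\pi_i(X)|e^{K\|\xi\|_1}\big]<\infty$ for every $K$. Hence $g_i$ is entire, and it is invariant. In this appendix, $\ell_i=g_i(0)-g_i$ denotes the expected loss of $i$ under the given mechanism.

**Lemma 4.** *Let $S\subseteq A$ with $1\le|S|\le k$. Then $a\mapsto\ell_S(a\mathbf 1_S)$ is nonnegative and not identically zero. On $\mathbb R^S$, the lowest-order Taylor term of $\ell_S$ is a positive multiple of $\langle t\rangle^{d_S}$, for some even $d_S\ge2$.*

*Proof.* The coalition can add $a$ to its honest data, so $\ell_S(a\mathbf 1_S)\ge0$. It can also submit fabricated $\mathcal N(0,1)$ data at no cost. Its expected payment is then $g_S(-\mu\mathbf 1_S)$. If $\ell_S(a\mathbf 1_S)$ were identically zero, this would be profitable.

Let $\mathcal W=\{z\in\mathbb R^S:\langle z\rangle=0\}$. Write the restriction of $\xi$ to $S$ as $\hat\xi\mathbf 1_S+\zeta$, with $\zeta\in\mathcal W$. The vector $\zeta$ is a nondegenerate Gaussian on $\mathcal W$. It is independent of $\hat\xi\sim\mathcal N(0,1/N_S)$, of the residuals within each dataset, and of the outsiders' data. The coalition can compute $\zeta$ without knowing $\mu$.

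Let $X^z=X+(z-\zeta)$. By Fubini's theorem, for almost every $z\in\mathcal W$ the function
$$D(a,z)=g_S(0)-\mathbb E\,\pi_S(X^z+a\mathbf 1_S)=\mathbb E\Big[\big(g_S(0)-\pi_S(X^z)\big)e^{N_S(a\hat\xi-a^2/2)}\Big]$$
is finite and entire in $a$. Write it as $\sum_eD_e(z)a^e$.

The coalition can collect the requested points, replace $\zeta$ by $z$, and add $a$. For every $\mu$, this lowers its expected payment by $D(a,z)$. Therefore $D(a,z)\ge0$. Since $\mathbb ED(0,\zeta)=0$, we get $D_0=0$ almost everywhere.

For $w\in\mathcal W$, dominated convergence and the exponential moment bound give
$$\ell_S(a\mathbf 1_S+w)=\mathbb ED(a,w+\zeta)=\sum_ea^e\,\mathbb ED_e(w+\zeta).$$
Let $d$ be the least index for which $D_d$ is not almost everywhere zero. It exists because $\ell_S$ does not vanish on $\mathbb R^S$. As $D(a,z)\ge0$ for small $a$ of both signs, $d$ is even and $D_d\ge0$ almost everywhere. Thus $\mathbb ED_d(\zeta)>0$.

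The terms with $e<d$ vanish for every $w$. So the lowest-order term in $(a,w)$ is $\mathbb ED_d(\zeta)\,a^d$. Finally, $a=\langle t\rangle/N_S$ when $t=a\mathbf 1_S+w$. ∎

### C.3 Proof of Theorem 2

Suppose $m\le2k-1$. Theorem 1 then gives $m\ge3$. A $k$-CP mechanism is $k'$-CP for every $k'\le k$, so we may reduce $k$ to $\lfloor m/2\rfloor+1$. Then $1\le m-k\le k-1$.

Let $d$ be the least $d_S$ over $S\subseteq A$ with $1\le|S|\le k$. Let $q_i$ be the degree-$d$ Taylor term of $\ell_i$, which is also invariant. By Lemma 4,
$$q_S(t)=\kappa_S\langle t\rangle^d\quad\text{on }\mathbb R^S,\qquad 1\le|S|\le k,$$
where the constants $\kappa_S$ are nonnegative and not all zero. We show that they all vanish.

For nonempty $P$ with $|P|\le k-1$ and $j\notin P$, subtraction gives
$$q_j(t)=(\kappa_{P\cup\{j\}}-\kappa_P)\langle t\rangle^d\quad\text{on }\mathbb R^P. \tag{4}$$
Now let $|Q|=k$ and $P=A\setminus Q$. Invariance gives $q_Q(-\mathbf 1_Q)=q_Q(\mathbf 1_P)$. By (4), this says
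$$\kappa_QN_Q^d=N_P^d\sum_{j\in Q}(\kappa_{P\cup\{j\}}-\kappa_P). \tag{5}$$

*Case $m=3$, so $k=2$.* Let $Y$ be the sum of the three pair coefficients. For $A=\{i,j,p\}$, equation (5) reads
$$\kappa_{ij}(N_i+N_j)^d=N_p^d(\kappa_{pi}+\kappa_{pj}-2\kappa_p)\le N_p^d(Y-\kappa_{ij}).$$
We have $(N_i+N_j)^d>N_i^d+N_j^d$. So if $Y>0$, then $\kappa_{ij}<YN_p^d/\sum_lN_l^d$. Summing over $p$ gives $Y<Y$. Hence $Y=0$, and the displayed equality then gives $\kappa_p=0$ for every $p$.

*Case $m\ge4$, so $k\ge3$.* Evaluating (4) at $\mathbf 1_{\{p\}}$, for $p\in P$, shows that
$$\kappa_{P\cup\{j\}}-\kappa_P=q_j(\mathbf 1_{\{p\}})/N_p^d.$$
Sets $P$ of size two are allowed, so the right side does not depend on $p\ne j$. Call it $\gamma_j$.

From $\kappa_p+\gamma_j=\kappa_{pj}=\kappa_j+\gamma_p$, the difference $\kappa_p-\gamma_p$ is a constant $\alpha$. Therefore $\kappa_S=\alpha+\sum_{j\in S}\gamma_j$. For $|Q|=k$, this and (5) give
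$$\kappa_Q=\sum_{i\in Q}\kappa_i-(k-1)\alpha,\qquad \kappa_QN_Q^d=(\kappa_Q-\alpha)N_P^d. \tag{6}$$

First let $Q$ hold the $k$ largest requests. Then
$$\theta:=(N_P/N_Q)^d\le\Big(\frac{k-1}k\Big)^2<\frac{k-1}k.$$
By (6), $-\alpha=\frac{1-\theta}\theta\kappa_Q$, and hence $\kappa_Q\ge(k-1)\frac{1-\theta}{\theta}\kappa_Q$. The factor on the right exceeds one. So $\kappa_Q=0$ and $\alpha=0$, and therefore $\kappa_S=\sum_{i\in S}\kappa_i$ for every $S$.

Every collector $i$ belongs to some $Q$ of size $k$ that contains the $k-1$ largest requests. For this $Q$ we have $N_P<N_Q$. Now (6) gives $\kappa_Q=0$, and so $\kappa_i=0$.

Both cases are contradictions, so $m\ge2k$. The welfare bound follows from §C.1.

Finally, suppose that revenue is constant, BB holds and $|\mathcal C|=2k$. Then $A=\mathcal C$ and $\ell_A\equiv0$. For $|S|=k$,
$$0=\ell_A(a\mathbf 1_S)=\ell_S(a\mathbf 1_S)+\ell_{A\setminus S}(-a\mathbf 1_{A\setminus S}).$$
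Both terms are nonnegative, so both vanish identically. This contradicts Lemma 4. ∎

### C.4 Proof of Theorem 3

**Step 1: the loss has no curvature.** Let $q_i$ now be the quadratic Taylor term of $\ell_i$. By Lemma 4, $q_S=\kappa_S\langle t\rangle^2$ on $\mathbb R^S$ for $|S|\le2$, with $\kappa_S\ge0$. Invariance gives $\sum_j\partial_jq_i=0$. Differentiating in $t_i$ and summing over $i$,
$$0=\sum_i\partial_i^2q_i+\sum_{i<j}\partial_i\partial_j(q_i+q_j)=2\sum_i\kappa_iN_i^2+2\sum_{i<j}\kappa_{ij}N_iN_j.$$
Thus every $\kappa_i$ is zero, and $\ell_i(a\mathbf 1_{\{i\}})=O(a^4)$. For quadratic payments, this function would vanish identically, contradicting Lemma 4.

**Step 2: incentives must come from the tails.** Fix a collector $i$, and write $n=N_i$ and $c=c_i$. Let $\Sigma$ be the standard deviation of her payment. The claimed bound is negative for $n\le14$, so assume $n\ge15$ and $\Sigma<\infty$.

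Put $F(x)=g_i(0)-\mathbb E[\pi_i(X)\mid\xi_i=x]$, so that $\mathbb EF(\xi_i)^2\le\Sigma^2$. She can collect $n'$ points and submit $n$ points with simulated residuals, centered at her sample mean plus $a$. For $n'>n/2$, her payment is integrable by Cauchy–Schwarz. Since this deviation is unprofitable,
$$\mathbb EF(a+Z/\sqrt{n'})\ge c(n-n'). \tag{7}$$

Define $U(z)=cn+\mathbb EF\big((z+Z')/\sqrt{2n}\big)$, where $Z'$ is an independent standard normal variable. Taking $n'=2n$ in (7) shows that $U\ge0$. Jensen's inequality gives $\|U(Z)\|_2\le cn+\Sigma$. By Step 1,
$$\mathbb EU(Z+b)=cn+\ell_i\big(b\mathbf 1_{\{i\}}/\sqrt{2n}\big)=cn+O(b^4).$$
The value and second derivative at $b=0$ give
$$\mathbb EU(Z)=\mathbb E[Z^2U(Z)]=cn. \tag{8}$$

Now take $n'=n-1$ and $a=0$ in (7). This gives $\mathbb EU\big(Z\sqrt{(n+1)/(n-1)}\big)\ge cn+c$. With $\beta=1/(n+1)$, a change of measure rewrites this as
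$$\sqrt{1-2\beta}\;\mathbb E\big[U(Z)e^{\beta Z^2}\big]\ge cn+c.$$
On the event $\beta Z^2\le1/2$, we have $e^{\beta Z^2}\le1+\frac32\beta Z^2$. By (8) and $U\ge0$, this event contributes at most
$$cn(1-\beta)\big(1+\tfrac32\beta\big)\le cn+c/2.$$
Its complement therefore contributes at least $c/2$. Since $2\beta\le1/8$, Cauchy–Schwarz gives
$$\frac c2\le(cn+\Sigma)\Big(\mathbb E\big[e^{Z^2/8};\,Z^2>\tfrac{n+1}2\big]\Big)^{1/2}\le(cn+\Sigma)\sqrt2\,e^{-(n+1)/16}.$$
The last step bounds the expectation by $e^{-(n+1)/8}\,\mathbb Ee^{3Z^2/8}=2e^{-(n+1)/8}$. Rearranging proves the theorem. ∎

## D PROOF OF THEOREM 5

When each collector's data are shifted by a constant, $\Gamma$ is noncentral chi-squared. Since $\lambda<1/2$, the payments are integrable. When all behave well, $\Gamma\sim\chi^2_{m-1}$ is independent of $\bar y$, so $\mathbb EL_i=0$ for every $\mu$. BB, IRC, IRB and the welfare claim follow as in §A.3.

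Fix $S$ with $|S|\le k$. Put $T=S\cap A$ and $O=A\setminus T$, so that $O\ne\emptyset$. We may assume $T\neq\emptyset$. Let $u^*=b_T-c_SN_T\ge0$.

As in Appendix B, we bound $u_S$ by the average payoff under the prior $\mathcal N(0,1/s)$, with $0<s\le1/2$. Payments to contributors are bounded above, so this average is well defined. Cancelling the trade yields at most $0\le u^*$.

*Trade occurs and $n\le N_T-1$.* Let $\hat y_T$ and $\hat y_O$ be the pooled submitted means of the two groups, and let $\nu=1/N_T+1/N_O\le2$. Then $\Gamma\ge(\hat y_O-\hat y_T)^2/\nu$. Given the coalition's data and submissions, $\hat y_O$ is normal with variance
$$\frac1{N_O}+\frac1{n+s}\ge\nu+\frac1{2N_T^2}\ge\nu\Big(1+\frac1{4N^2}\Big)>\frac{\nu}{2\lambda}.$$
Also, $\bar y$ is affine in $\hat y_O$, and $\omega$ decays at most polynomially. So the conditional expectation of $\omega(\bar y)e^{\lambda\Gamma}$ is infinite. If this case has positive probability, the average payoff is $-\infty$.

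*Trade occurs and $n\ge N_T$.* Fix $j\in O$. The fine $L_i$ is negative only when $\Gamma$ is below a constant $\Gamma_0$, and then $|\bar y-y_j|\le\sqrt{\Gamma_0}$. The realized payoff is therefore at most $u^*+k\,\omega^*(y_j)$, where
$$\omega^*(x)=\sup_{|a|\le\sqrt{\Gamma_0}}\omega(x+a).$$

Combining the cases gives $u_S\le u^*+k\,\mathbb E\,\omega^*(y_j)$, with $y_j\sim\mathcal N(0,1/s+1/N_j)$. For $\omega\equiv\varepsilon/k$, the last term equals $\varepsilon$. For $\omega(x)=1/(1+x^2)$, it tends to zero as $s\to0$. ∎
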